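# Minimax separation rates for goodness-of-fit testing in nonlinear inverse problems with random observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine worst-case minimax separation rates, in Sobolev and supremum norms, for goodness-of-fit testing in nonlinear inverse problems with random observations. The rates depend on the stability exponent $\eta$ of the forward map and on the order $q\in[1,2]$ of its linearisation error. If $q\eta>1$, then parametric null hypotheses can be tested at a rate that is polynomially faster than the posterior contraction rate obtained by Kretschmann and Lie. If $q\eta\le1$, then testing a simple hypothesis can be as hard as estimation. We also obtain the optimal rates for arbitrary composite null hypotheses. As an application, we find the exact minimax separation rates for parametric covariate models in pharmacokinetics.

## 1 Introduction

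We study hypotheses about a function $\theta$ of $d$ variables that enters the data only through a nonlinear forward map $G$. The data are $N$ independent pairs $(X_i,Y_i)$ with

$$Y_i=[G(\theta)](X_i)+\varepsilon_i,\qquad X_i\sim\lambda,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2\mathrm{Id}),\tag{1.1}$$

where $\varepsilon_i$ is independent of $X_i$. The parameter lies in a ball $S$ of functions of Sobolev smoothness $\alpha$. Given $H_0\subseteq S$, we ask how far $\theta$ must be from $H_0$ before a test can detect that $\theta\notin H_0$.

Kretschmann and Lie [KL26] assume that $G$ is locally bounded, locally Lipschitz continuous in $(H^\kappa)^*$, and Hölder stable with exponent $\eta$. They show that an $L^2$ distance of order

$$N^{-\eta(\alpha+\kappa)/(2\alpha+2\kappa+d)}\tag{1.2}$$

suffices, and they derive Sobolev and supremum norm rates from it. They leave open the minimax separation rate, and in particular whether tests can do better than estimators. We answer these questions in the worst case over a scale of classes of forward maps, and for the pharmacokinetic model that motivates their work.

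### 1.1 Literature review

Minimax testing in direct problems is treated in [IS03], and in linear inverse problems in [ISS12]. Composite null hypotheses of bounded entropy are considered for direct observations in [GP05, BN13]. These works use a basis in which the alternatives are well approximated. A stability estimate for a nonlinear map does not supply such a basis.

The rate (1.2) is the rate for estimating $G(\theta)$, raised to the power $\eta$. This two-step argument is standard for estimation [NGW20, WH20, Nic23, Sie25], and [KL26] transfers it to testing. Adaptive posterior contraction is proved in [GS26], and minimax estimation of linear functionals in Darcy's problem is studied in [LCH26]. To our knowledge, (1.2) is the best previous separation rate in the general nonlinear setting.

Several of our tools are classical. Estimation by pairwise tests is due to Le Cam and Birgé; see [Bir06], and see [GJN15] for tests between convex hypotheses. Nguyen [Ngu13] used convexity to measure entropy in the parameter metric for mixture models, where the forward map is linear. Estimation of linear functionals by testing half-spaces appears in [DL91, JN18]. A condition of the type $q\eta>1$ links linear and nonlinear stability in [SU09]; see also [dHQS12]. Our lower bounds combine Ingster's mixtures [IS03], soft covering [Wyn75], and sums of bump functions over a packing, as used for smooth functionals in [Nem00].

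### 1.2 Contributions

We add one index to the assumptions of [KL26]: the linearisation error of $G$ has order $q\in[1,2]$ in $L^2$. The case $q=1$ imposes no further condition.

(i) We prove distinguishability in $L^2$ at the rate $N^{-e}$, with the following exponents $e$. Here $a=(\alpha+\kappa)\vee q\alpha$.

| | arbitrary $H_0$ | parametric $H_0$ |
|---|---|---|
| $q\eta\le1$ | $\eta a/(2a+d)$ | $\eta a/(2a+d)$ |
| $q\eta>1$ | $\eta\alpha/(2\alpha+\eta d)$ | $2\eta\alpha/(4\alpha+\eta d)$ |

These rates are never slower than (1.2). For parametric $H_0$ they are strictly faster whenever $q\eta>1$. For arbitrary $H_0$ they are strictly faster whenever $q\wedge\eta^{-1}>1+\kappa/\alpha$. We also give the rates in Sobolev and supremum norms.

(ii) We prove matching worst-case lower bounds for all admissible $(\alpha,\kappa,\eta,q)$ and all of these norms, including logarithmic factors. In particular, the exponent for parametric hypotheses jumps at $q\eta=1$.

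(iii) We find the minimax separation rates for the two-compartment model. They are attained without knowledge of $\lambda$.

### 1.3 Structure

Section 2 presents the example, and Section 3 collects tests for regression functions. Section 4 contains the main theorems and the proofs of the upper bounds. Section 5 gives applications, and Section 6 concludes. The remaining proofs are in Appendix A.

### 1.4 Notation

Let $\mathcal Z\subset\mathbb R^d$ be a bounded smooth domain or a cube, $(\mathcal X,\lambda)$ a probability space, and $V,W$ Euclidean spaces. We write $\|\cdot\|$ for the norm of $L^2(\mathcal Z,W)$ and $\|\cdot\|_\lambda$ for that of $L^2_\lambda=L^2_\lambda(\mathcal X,V)$. Fix $\alpha>d/2$, a Hilbert space $\mathcal H\hookrightarrow H^\alpha(\mathcal Z,W)$, and the closed centred ball $S=B_{\mathcal H}(M)$. Covering numbers are denoted by $\mathsf N$. Constants in $\lesssim$ and $\asymp$ do not depend on $N$.

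Throughout, $\mathbb B$ is either $H^t$ with $0\le t<\alpha$, or $L^\infty$. Put $\omega=1-t/\alpha$ in the first case and $\omega=1-d/(2\alpha)$ in the second. We use the following standard facts, for $u\in(0,1]$ and $\kappa\ge0$; see [ET96, GN16].

- **(F1)** $\|\theta-\theta'\|_{\mathbb B}\lesssim\|\theta-\theta'\|^\omega$ on bounded subsets of $\mathcal H$.
- **(F2)** There is an orthogonal projection $\Pi_u$ on $L^2$, of rank $\lesssim u^{-d/\alpha}$, such that $\|h-\Pi_uh\|\le u\|h\|_{\mathcal H}$.
- **(F3)** $\log\mathsf N(S,(H^\kappa)^*,u)\lesssim u^{-d/(\alpha+\kappa)}$.

For $\kappa>0$, (F3) follows by factorising $\mathcal H\to L^2\to(H^\kappa)^*$, where the second map is the adjoint of $H^\kappa\hookrightarrow L^2$.

The law of the data is $P^N_\theta$. The combined error of a test $\Psi$ at separation $\varrho$ is

$$\gamma_N(\Psi,H_0,\mathbb B,\varrho)=\sup_{\theta\in H_0}P^N_\theta(\Psi=1)+\sup_{\theta\in S:\ \operatorname{dist}_{\mathbb B}(\theta,H_0)\ge\varrho}P^N_\theta(\Psi=0).$$

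We call $\varrho_N$ the *minimax separation rate* if two conditions hold. First, for every $\gamma>0$ there is $K$ such that $\inf_\Psi\gamma_N\le\gamma$ at separation $K\varrho_N$ for large $N$. Second, there is $c>0$ such that $\inf_\Psi\gamma_N\ge1/2$ at separation $c\varrho_N$ for large $N$.

## 2 Motivating example

In the two-compartment model of [KL26, Section 2], a patient with covariates $x$ has the parameter vector $\theta(x)\in\mathbb R^4$. This vector determines a linear ordinary differential equation for the concentration of a drug. Let $g(p)$ be the vector of log-concentrations in the blood at four or more fixed times, given the parameter $p$. Then $G(\theta)=g\circ\theta$, and one tests whether $\theta$ belongs to a smooth parametric family.

The analysis in [KL26] uses the fact that $g$ is bi-Lipschitz on bounded sets. The map $g$ is also smooth. On bounded subsets of $\mathcal H$, Taylor's theorem and (F1) therefore give

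$$\|g(\theta+h)-g(\theta)-g'(\theta)h\|\lesssim\|h\|_\infty\|h\|\lesssim\|h\|^{2-d/(2\alpha)}.\tag{2.1}$$

The exponent exceeds one, and this is the property that we exploit.

## 3 Tests for regression functions

In this section, $f$ replaces $G(\theta)$ in (1.1), and all regression functions satisfy $\|f\|_\infty\le U$. Constants depend only on $U$ and $\sigma$.

**Lemma 3.1 (Convex hypotheses).** *If the convex hulls of two sets of regression functions are at distance at least $\rho>0$ in $L^2_\lambda$, then some test between the sets has both errors at most $e^{-c_0N\rho^2}$.*

*Proof.* The closed convex hulls are weakly compact, so they contain a closest pair $f_0,f_1$. Put $\phi=f_1-f_0$ and $\bar f=(f_0+f_1)/2$. Every $f$ in the first hull satisfies $\langle f-\bar f,\phi\rangle_\lambda\le-\|\phi\|_\lambda^2/2$. Let $Z_i=\langle Y_i-\bar f(X_i),\phi(X_i)\rangle_V$. Since $e^x\le1+x+Cx^2$ on bounded intervals, for $0<u\le1$,

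$$E_fe^{uZ_i}=\int e^{u\langle f-\bar f,\phi\rangle_V+u^2\sigma^2|\phi|^2/2}\,d\lambda\le1-\tfrac u2\|\phi\|_\lambda^2+C'u^2\|\phi\|_\lambda^2.$$

A small fixed $u$ gives $P_f^N(\sum_iZ_i\ge0)\le e^{-c_0N\rho^2}$. The other error is symmetric. ∎

**Lemma 3.2 (Selection).** *Given $J$ sets of regression functions, call two of them distant if their convex hulls are at distance at least $\rho$. One can select a set from the data such that, whenever $f$ lies in the $j$th set, the selected set is distant from the $j$th with probability at most $Je^{-c_0N\rho^2}$.*

*Proof.* Test every distant pair by Lemma 3.1. Select the first set that loses no test, or the first set if every set loses one. With the stated probability bound, the $j$th set wins all its tests, and then every set distant from it has lost. ∎

**Lemma 3.3 (Quadratic statistic).** *Let $f_0$ be a known regression function, and let $P_F$ be the orthogonal projection onto a subspace $F\subset L^2_\lambda$ of dimension $D$. For $N\ge2$, there is a statistic $T$ such that, with $m=\|P_F(f-f_0)\|_\lambda$,*

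$$E_f(T-m^2)^2\lesssim m^2/N+D/N^2.$$

*Proof.* Take an orthonormal basis $(\phi_l)$ of $F$, and put $Z_i=(\langle Y_i-f_0(X_i),\phi_l(X_i)\rangle_V)_{l\le D}$. Its mean $\mu$ has length $m$, and its covariance $\Sigma$ has operator norm at most $4U^2+\sigma^2$. Let $T$ be the inner product of the averages of the $Z_i$ over two disjoint subsamples of size $n=\lfloor N/2\rfloor$. Then $ET=m^2$ and $\operatorname{Var}T=2\mu^\top\Sigma\mu/n+\operatorname{tr}(\Sigma^2)/n^2$. ∎

## 4 Nonlinear inverse problems with random observations

Let $G:\mathcal H\to L^2_\lambda$, and write $d_G(\theta,\theta')=\|G(\theta)-G(\theta')\|_\lambda$.

**Assumption 4.1.** Let $\kappa\ge0$, $0<\eta\le\alpha/(\alpha+\kappa)$ and $1\le q\le2$. There are linear maps $A_\theta:\mathcal H\to L^2_\lambda$ and, for every $R>0$, a constant $L=L(R)\ge1$, such that for all $\theta,\theta'\in B_{\mathcal H}(R)$:

- **(G1)** $\|G(\theta)\|_\infty\le L$ and $d_G(\theta,\theta')\le L\|\theta-\theta'\|_{(H^\kappa)^*}$;
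- **(G2)** $\|\theta-\theta'\|\le L\,d_G(\theta,\theta')^\eta$;
- **(G3)** $\|G(\theta')-G(\theta)-A_\theta(\theta'-\theta)\|_\lambda\le L\|\theta'-\theta\|^q$.

Conditions (G1) and (G2) are those of [KL26], which imposes them on balls of a space larger than $\mathcal H$. We use the Lebesgue $L^2$ norm. It is equivalent to the $L^2_\zeta$ norm of [KL26] if $\zeta$ has a density bounded above and away from zero.

For $q=1$, (G3) follows from (G1) with $A_\theta=0$. The restriction on $\eta$ is automatic if $\mathcal H\supseteq H^\alpha_{\mathrm c}$: apply (G1) and (G2) to $0$ and $2^{-k\alpha}\psi$, where $\psi$ is an interior wavelet of level $k$. In the rest of this section, $L=L(2M)$.

Define $\delta_N(s)=N^{-s/(2s+d)}$, so that $\delta_N(s)^{-d/s}=N\delta_N(s)^2$. The effective smoothness indices are

$$s_1=(\alpha+\kappa)\vee\alpha(q\wedge\eta^{-1}),\qquad s_0=\begin{cases}s_1,&q\eta\le1,\\ 2s_1=2\alpha/\eta,&q\eta>1.\end{cases}$$

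The separation rates are

$$\varrho_N(s,H^t)=\delta_N(s)^{\eta(1-t/\alpha)},\qquad\varrho_N(s,L^\infty)=\Big(\delta_N(s)^{1\vee q\eta}\vee\sqrt{\tfrac{\log N}{N}}\Big)^{\eta(1-d/(2\alpha))}.$$

We call $H_0$ *small* if $\log\mathsf N(H_0,d_G,u)\lesssim u^{-\eta d/(2\alpha)}$ for $0<u\le1$. By (G1), this includes every family that is Lipschitz parametrised in $L^2$ by a bounded subset of a Euclidean space.

**Theorem 4.2 (Distinguishability).** *Suppose that Assumption 4.1 holds, and let $H_0\subseteq S$ be nonempty.*

*(i) There are $K$ and $N_0$, independent of $H_0$, and tests $\Psi_N$ such that*

$$\gamma_N\big(\Psi_N,H_0,\mathbb B,K\varrho_N(s_1,\mathbb B)\big)\le1/N,\qquad N\ge N_0.$$

*For $\mathbb B=H^t$, the bound improves to $2\exp(-N\delta_N(s_1)^2)$.*

*(ii) If $H_0$ is small, then for every $\gamma>0$ there are $K$ and tests $\Psi_N$ such that, for all large $N$,*

$$\gamma_N\big(\Psi_N,H_0,\mathbb B,K\varrho_N(s_0,\mathbb B)\big)\le\gamma.$$

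**Theorem 4.3 (Optimality).** *Let $\alpha>d/2$ and $M,\sigma>0$, and let $\kappa,\eta,q$ be as in Assumption 4.1. Take $V=W=\mathbb R$ and $\lambda$ uniform on $(0,1)$. There exist $\mathcal H$, a map $G$ satisfying Assumption 4.1, and a set $H_0^*\subset S$, none depending on $N$, with the following property. For every $\mathbb B$ there is $c>0$ such that, for all large $N$ and all tests $\Psi$,*

$$\gamma_N\big(\Psi,H_0^*,\mathbb B,c\varrho_N(s_1,\mathbb B)\big)\ge\tfrac12,\qquad\gamma_N\big(\Psi,\{0\},\mathbb B,c\varrho_N(s_0,\mathbb B)\big)\ge\tfrac12.$$

*If $\mathcal Z$ is a cube, then one may take $\mathcal H=H^\alpha(\mathcal Z)$ with an equivalent norm.*

Theorem 4.3 is proved in Appendix A.1.

For comparison, the $H^t$ rate in [KL26, Section 4.3] is $\delta_N(\alpha+\kappa)^{\eta(1-t/\beta)}$, where $\beta<\alpha-d/2$ for Whittle–Matérn priors. The supremum norm rate there is the same expression with $t>d/2$, and the errors are of order $N^{-d/(2\alpha+2\kappa+d)}$.

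### 4.1 Distinguishability for arbitrary null hypotheses

The error bound in Lemma 3.1 does not depend on the size of the convex hulls. It therefore suffices to cover $S$ by sets on which $G$ is nearly affine. Their images need not be small.

Call a convex set $\mathcal C\subseteq S$ *$\rho$-flat* if $\|\sum_iw_iG(\theta_i)-G(\sum_iw_i\theta_i)\|_\lambda\le\rho$ for all convex combinations of points $\theta_i\in\mathcal C$. Convex subsets of $\rho$-flat sets are $\rho$-flat.

**Lemma 4.4 (Flat sets).**

*(a) Every convex $\mathcal C\subseteq S$ is $\rho$-flat with $\rho=L\min\{\operatorname{diam}_{(H^\kappa)^*}\mathcal C,(\operatorname{diam}_{L^2}\mathcal C)^q\}$.*

*(b) If two $\rho$-flat sets are at $L^2$ distance at least $L(3\rho)^\eta$, then the convex hulls of their images are at distance at least $\rho$.*

*Proof.* For (a), put $\bar\theta=\sum_iw_i\theta_i\in\mathcal C$. Average (G1) or (G3) over the pairs $(\bar\theta,\theta_i)$, using $\sum_iw_iA_{\bar\theta}(\theta_i-\bar\theta)=0$. For (b), the images are at distance at least $3\rho$ by (G2), and every point of either hull lies within $\rho$ of the corresponding image. ∎

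**Proposition 4.5 (Pilot estimator).** *Let $\delta=\delta_N(s_1)$. There is an estimator $\hat\theta$ with finitely many values, all in $S$, such that*

$$\sup_{\theta\in S}P^N_\theta(\|\hat\theta-\theta\|>C\delta^\eta)\le e^{-N\delta^2}.$$

*Proof.* If $s_1=\alpha+\kappa$, cover $S$ by balls of radius $\delta$ in $(H^\kappa)^*$. Otherwise, cover it by $L^2$ balls of radius $\delta^{\alpha/s_1}=\delta^{1/q}\wedge\delta^\eta$. Intersect the balls with $S$ to obtain convex cells.

By (F3), $\exp(C_1\delta^{-d/s_1})=\exp(C_1N\delta^2)$ cells suffice in both cases. They are $4L\delta$-flat by Lemma 4.4(a). Their $L^2$ diameters are $\lesssim\delta^\eta$; in the first case this follows from (G1) and (G2).

Apply Lemma 3.2 to their images with $\rho=K\delta$, where $K\ge4L$ and $c_0K^2\ge C_1+1$. Let $\hat\theta$ be a fixed point of the selected cell. With probability at least $1-e^{-N\delta^2}$, Lemma 4.4(b) shows that this cell is within $L(3\rho)^\eta$ of a cell containing $\theta$. Adding the two diameters completes the proof. ∎

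If $q\eta>1$, then interpolation does not give the optimal supremum norm rate. We add a local step.

**Proposition 4.6 (Local refinement).** *Let $\theta_1\in S$, $r>0$ and $\mathcal C=\{\theta\in S:\|\theta-\theta_1\|\le r\}$. There is an estimator $\tilde\theta$ such that, for $N\ge3$,*

$$\sup_{\theta\in\mathcal C}P^N_\theta\Big(\|\tilde\theta-\theta\|_\infty>C\big(r^q\vee\sqrt{\log N/N}\big)^{\eta(1-d/(2\alpha))}\Big)\le N^{-2}.$$

*The constant $C$ does not depend on $\theta_1$ or $r$.*

*Proof.* Put $\rho=K(r^q\vee\sqrt{\log N/N})$ with $K\ge4L$, so that $\mathcal C$ is $\rho$-flat. Let $C_2\ge1$ be the constant in (F1) for $L^\infty$, and put $\Delta=C_2(L(3\rho)^\eta)^\omega\ge N^{-1/2}$.

The set $S$ is bounded in a Hölder space. Evaluating the coordinates of $\theta$ on a fine grid therefore gives $N^{O(1)}$ linear functionals $\ell$ such that, on $S$,

$$\max_\ell|\ell(\theta-\theta')|\le\|\theta-\theta'\|_\infty\lesssim\max_\ell|\ell(\theta-\theta')|+N^{-1}.$$

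For each $\ell$ and $j\in\mathbb Z$, consider the sets

$$\mathcal C\cap\{\ell\le j\Delta\}\quad\text{and}\quad\mathcal C\cap\{\ell\ge(j+1)\Delta\},$$

whenever both are nonempty. There are at most $N^{C_3}$ such pairs, with $C_3$ independent of $K$. Both sets are $\rho$-flat, and their $L^2$ distance is at least $L(3\rho)^\eta$ by (F1).

Test each pair using Lemmas 4.4(b) and 3.1, and discard the rejected set. Let $\tilde\theta$ be a remaining point of $\mathcal C$, or $\theta_1$ if none remains. If $c_0K^2\ge C_3+2$, then the true $\theta$ remains with probability at least $1-N^{-2}$. Two remaining points cannot lie on opposite sides of a tested pair. Hence $|\ell(\tilde\theta-\theta)|<2\Delta$ for every $\ell$ on this event. ∎

*Proof of Theorem 4.2(i).* If $\mathbb B=H^t$ or $q\eta\le1$, then Proposition 4.5 and (F1) give an estimator whose $\mathbb B$ error is at most $C\varrho_N(s_1,\mathbb B)$, except with probability $\exp(-N\delta_N(s_1)^2)$.

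Otherwise, compute $\hat\theta$ from half of the sample. Apply Proposition 4.6 to the other half, with $\theta_1=\hat\theta$ and $r$ a sufficiently large multiple of $\delta_N(s_1)^\eta$. This gives the error bound $C\varrho_N(s_1,L^\infty)$, except with probability $O(N^{-2})$.

Now use an infimum plug-in test, as in [KL26, Section 3]: reject if the $\mathbb B$ distance from the estimator to $H_0$ exceeds $C\varrho_N(s_1,\mathbb B)$. The triangle inequality gives the claim with $K=3C$. ∎

### 4.2 Distinguishability for small null hypotheses

The next result replaces the singular value decomposition used in linear problems. If $q\eta>1$, then stability survives projection onto a subspace of controlled dimension.

**Proposition 4.7 (Projected stability).** *Let $q\eta>1$. For every $\theta_1\in S$ and $r\in(0,1]$, there is a subspace $F\subset L^2_\lambda$ with $\dim F\le Cr^{-d/\alpha}$ such that*

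$$\|\theta-\theta_1\|\le C\big(r+\|P_F(G(\theta)-G(\theta_1))\|_\lambda^\eta\big),\qquad\theta\in S.$$

*The constant $C$ does not depend on $\theta_1$ or $r$.*

*Proof.* Write $A=A_{\theta_1}$.

**Step 1: stability of $A$.** If $\|h\|_{\mathcal H}=m_0\le M$, then (G2) and (G3) give

$$\|Ah\|_\lambda\ge(\|h\|/L)^{1/\eta}-L\|h\|^q.$$

Since $q>1/\eta$ and $\|h\|\lesssim m_0$, the last term is at most half of the preceding one for a small fixed $m_0$. By homogeneity,

$$\|h\|\lesssim\|Ah\|_\lambda^\eta\|h\|_{\mathcal H}^{1-\eta}\le u\big(u^{-2/\eta}\|Ah\|_\lambda^2+\|h\|_{\mathcal H}^2\big)^{1/2}$$

for all $h\in\mathcal H$ and $u\in(0,1]$.

**Step 2: one scale.** We use a factorisation familiar from optimal recovery [MM79]. By Step 1, the map $(u^{-1/\eta}Ah,h)\mapsto h$ has norm $\lesssim u$ from a subspace of $L^2_\lambda\oplus\mathcal H$ to $L^2$. Extend it to the closure by continuity, and by zero on the orthogonal complement. This gives operators $B_u:L^2_\lambda\to L^2$ and $E_u:\mathcal H\to L^2$ with

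$$h=B_uAh+E_uh,\qquad\|B_u\|\lesssim u^{1-1/\eta},\qquad\|E_u\|\lesssim u.$$

By (F2), $F_u=(\ker\Pi_uB_u)^\perp$ has dimension $\lesssim u^{-d/\alpha}$. If $F\supseteq F_u$, then

$$h=\Pi_uB_uP_FAh+\Pi_uE_uh+(h-\Pi_uh).$$

Take $h=\theta-\theta_1$ and $f=G(\theta)-G(\theta_1)$. Using (G3) and $\|h\|_{\mathcal H}\le2M$, we obtain

$$\|h\|\le C_4u+C_4u^{1-1/\eta}\big(\|P_Ff\|_\lambda+L\|h\|^q\big).\tag{4.1}$$

**Step 3: all scales.** Choose $r_1\in(0,2C_4]$ such that $Lx^q\le\frac12(x/(4C_4))^{1/\eta}$ for $0\le x\le r_1$. By (G1) and (F3), the set $G(S)-G(\theta_1)$ has a net of radius $\frac12(r_1/L)^{1/\eta}$ whose cardinality is bounded independently of $\theta_1$. Let $F$ be spanned by this net and the spaces $F_{2^jr}$, for $j\ge0$ with $2^jr\le1$. Summing a geometric series gives the dimension bound.

If $\|h\|<2C_4r$, there is nothing to prove. If $2C_4r\le\|h\|\le r_1$, choose $u=2^jr$ with $\|h\|/(4C_4)<u\le\|h\|/(2C_4)$. Then (4.1) gives $\|P_Ff\|_\lambda+L\|h\|^q\ge u^{1/\eta}$, and hence

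$$\|P_Ff\|_\lambda\ge\tfrac12\big(\|h\|/(4C_4)\big)^{1/\eta}.$$

Finally, if $\|h\|>r_1$, then $\|f\|_\lambda\ge(r_1/L)^{1/\eta}$. The net ensures that $\|P_Ff\|_\lambda\ge\|f\|_\lambda/2$, and (G2) applies. ∎

*Proof of Theorem 4.2(ii).* By part (i), we may assume that $q\eta>1$. Put $\delta=\delta_N(s_0)$, and split the sample into three parts of size $\lfloor N/3\rfloor$.

**Step 1.** Since $H_0$ is small, it is a union of $e^{O(N\delta^2)}$ sets of $d_G$-diameter at most $2\delta$. The convex hulls of their images have the same diameter bound. Apply Lemma 3.2 to the first part of the sample, with $\rho$ a large multiple of $\delta$. This yields a finitely valued $\theta_1\in H_0$ such that

$$\sup_{\theta\in H_0}P^N_\theta\big(d_G(\theta,\theta_1)>C_5\delta\big)\to0.\tag{4.2}$$

We now condition on $\theta_1$.

**Step 2.** Take $F$ from Proposition 4.7 with $r=\delta^\eta$. Then $\dim F\lesssim\delta^{-2d/s_0}=(N\delta^2)^2$. Put $m=\|P_F(G(\theta)-G(\theta_1))\|_\lambda$. Lemma 3.3, applied to the second part of the sample, gives a statistic $T$ with

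$$E(T-m^2)^2\lesssim m^2\delta^2+\delta^4.$$

Reject if $T>K_1\delta^2$, where $K_1\ge2C_5^2\vee1$. By Chebyshev's inequality, rejection has probability $O(K_1^{-2})$ if $m\le C_5\delta$, and acceptance has probability $O(K_1^{-1})$ if $m^2\ge2K_1\delta^2$. Fix $K_1$ so that both probabilities are at most $\gamma/4$.

By (4.2), the type 1 error is at most $\gamma/4+o(1)$. By Proposition 4.7, there is $K_2\ge LC_5^\eta$ such that

$$\|\theta-\theta_1\|>K_2\delta^\eta\quad\Longrightarrow\quad m^2\ge2K_1\delta^2.\tag{4.3}$$

For $\mathbb B=H^t$ and large $K$, every alternative satisfies the premise of (4.3), by (F1) and because $\theta_1\in H_0$. This proves the Sobolev case.

**Step 3.** For $\mathbb B=L^\infty$, apply Proposition 4.6 to the third part of the sample, with centre $\theta_1$ and radius $K_2\delta^\eta$. On this ball, $\|\tilde\theta-\theta\|_\infty\le C\varrho_N(s_0,L^\infty)$ with probability $1-O(N^{-2})$. Reject also if $\operatorname{dist}_{L^\infty}(\tilde\theta,H_0)$ exceeds this bound.

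Under $H_0$, the parameter lies in the ball with probability $1-o(1)$, by (4.2) and (G2). An alternative outside the ball is detected by (4.3). An alternative inside it is detected by $\tilde\theta$ if $K=3C$. The combined error is at most $\gamma/2+o(1)$. ∎

### 4.3 Unknown distribution of the observation points

The preceding tests use $\lambda$. This can be avoided when the functions $G(\theta)$ are smooth.

**Proposition 4.8.** *Let $\mathcal X\subset\mathbb R^{d_x}$ be a bounded Lipschitz domain, and suppose that Assumption 4.1 holds for the uniform distribution on $\mathcal X$. Suppose that $G(S)$ is bounded in $H^\nu(\mathcal X,V)$ for some $\nu>d_x/2$, and let $p_0>0$. Then the tests in Theorem 4.2 can be chosen to work simultaneously for all $\lambda$ with Lebesgue density at least $p_0$. The error bounds increase by at most $\exp(-cN^{1-d_x/(2\nu)})$.*

The proof is in Appendix A.2.

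## 5 Inverse problems governed by differential equations

Let $\mathcal X=\mathcal Z$ and $\mathcal H=H^\alpha(\mathcal Z,W)$, and let $\lambda$ have a density bounded above and away from zero. Consider $G(\theta)=g\circ\theta$, where $g:W\to V$ is $C^2$ and bi-Lipschitz on bounded sets.

The two-compartment model has this form. Its map $g$ is smooth, because the concentration is positive and depends smoothly on the parameters. The bi-Lipschitz bounds are those of [KL26, Section 5], applied to constant functions.

**Corollary 5.1 (Exact separation rates).** *Let $\alpha\ge d$. Suppose that $H_0\subset S$ is small, is compact in $H^\alpha$, and contains an interior point of $S$. Then the minimax separation rates are*

$$N^{-2(\alpha-t)/(4\alpha+d)}\ \text{ in }H^t,\qquad(\log N/N)^{(2\alpha-d)/(4\alpha)}\ \text{ in }L^\infty.$$

*The supremum norm upper bound holds for every nonempty $H_0\subseteq S$. If $g$ is smooth, then the tests need only a lower bound on the density of $\lambda$.*

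*Proof.* By (2.1), Assumption 4.1 holds with $\kappa=0$, $\eta=1$ and $q=2-d/(2\alpha)>1$. Hence $s_1=\alpha$ and $s_0=2\alpha$. The condition $\alpha\ge d$ is equivalent to $\delta_N(\alpha)^q\le N^{-1/2}$, so Theorem 4.2 gives the upper bounds. Composition with a smooth $g$ preserves bounded subsets of $H^\alpha$, so Proposition 4.8 applies. The lower bounds are proved in Appendix A.3. ∎

The corollary covers the saturable exponential and affine covariate models of [KL26] for large $M$, provided that their parameters range over compact sets on which the arguments of the logarithms stay away from zero. For two covariates and $\alpha=3$, the $L^2$ rate improves from $N^{-3/8}$ to $N^{-3/7}$. The supremum norm rate improves from slower than $N^{-3/16}$ to $(\log N/N)^{1/3}$.

**Remark 5.2 (Darcy's problem).** Let $G(\theta)=u_\theta$ solve $\nabla\cdot(f_\theta\nabla u_\theta)=g_0$ on a smooth domain with zero boundary values. Here $f_\theta=f_{\min}+e^\theta$ with $f_{\min}>0$, and $g_0$ is smooth and bounded below by a positive constant. Take $\lambda$ uniform and $\mathcal H=H^\alpha_{\mathrm c}$, with an integer $\alpha\ge3+d/2$. Then (G1) and (G2) hold with $\kappa=1$ and $\eta=(\alpha-1)/(\alpha+1)$, and $\|\nabla u_\theta\|_\infty$ is bounded on balls [NGW20; Nic23, Section 2.1].

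To verify (G3), put $h=\theta'-\theta$ and $w=u_{\theta'}-u_\theta$. Let $z=A_\theta h\in H^1_0$ solve $\nabla\cdot(f_\theta\nabla z)=-\nabla\cdot(e^\theta h\nabla u_\theta)$. Then

$$\nabla\cdot(f_\theta\nabla(w-z))=-\nabla\cdot\big((f_{\theta'}-f_\theta-e^\theta h)\nabla u_\theta+(f_{\theta'}-f_\theta)\nabla w\big).$$

Energy estimates give $\|\nabla w\|\lesssim\|h\|$, and then $\|w-z\|\lesssim\|h\|_\infty\|h\|$. Thus $q=2-d/(2\alpha)$, and $q\eta>1$.

Here (1.2) equals $N^{-(\alpha-1)/(2\alpha+2+d)}$. Theorem 4.2 replaces $d$ in this rate by $d(1-1/\alpha)$ for every null hypothesis, and by half of that for small ones. We do not claim optimality for this particular equation.

## 6 Conclusion and outlook

We have determined the worst-case separation rates under Assumption 4.1. In Sobolev norms, the worst-case rate for parametric hypotheses is faster than the worst-case estimation rate exactly when $q\eta>1$. In the supremum norm, the linearisation error contributes an additional term, which is unavoidable.

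Our tests use the smoothness and radius of $S$, and they involve large coverings. Adaptive and computationally practical versions remain to be constructed.

## A Deferred proofs

### A.1 Proof of the optimality theorem

The combined error of any test is at least one minus the total variation distance between a mixture over the null hypothesis and a mixture over the alternative.

For regression functions $f_v$, let $\bar P^N_{\mathcal V}$ be the uniform mixture of the laws $P^N_{f_v}$ over $v\in\mathcal V$. The likelihood ratios $\Lambda_v=dP^N_{f_v}/dP^N_0$ satisfy

$$E_0\Lambda_v\Lambda_w=\Big(\int e^{\langle f_v,f_w\rangle_V/\sigma^2}\,d\lambda\Big)^N.\tag{A.1}$$

Let $\mathcal Q_D=\{\pm D^{-1/2}\}^D$, and let $\mathcal E_D$ be the standard basis of $\mathbb R^D$.

**Lemma A.1.** *Let $f_1,\dots,f_D$ be orthogonal with $\|f_l\|_\lambda\le\rho$, and put $f_v=\sum_lv_lf_l$. These objects may depend on $N$. Suppose that either*

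*(a) $\mathcal V=\mathcal Q_D$ and $N\rho^2\le\frac12\sigma^2\sqrt D$, or*

*(b) $\mathcal V=\mathcal E_D$ and $N\rho^2\le\frac12\sigma^2\log D$.*

*If $D\to\infty$, $\max_{\mathcal V}\|f_v\|_\infty=O(1)$ and $N\max_{\mathcal V}\int|f_v|^4d\lambda\to0$, then $\mathrm{TV}(\bar P^N_{\mathcal V},P^N_0)\le1/4$ for large $N$.*

*Proof.* Using $e^x\le1+x+Cx^2$, we bound (A.1) uniformly by $(1+o(1))\exp(N\langle f_v,f_w\rangle_\lambda/\sigma^2)$. In case (a), the average of the exponential over $v,w$ is at most $\cosh(N\rho^2/(\sigma^2D))^D\le e^{1/8}$. In case (b), it is at most $1+D^{-1/2}$. The $\chi^2$ divergence is therefore eventually at most $1/4$, and $4\,\mathrm{TV}^2\le\chi^2$. ∎

**Lemma A.2.** *Let $(f_v)_{v\in\mathcal Q_D}$ satisfy $\|f_v\|_\infty\le U$ and $\|f_v\|_\lambda\le\rho$. For large $D$, there are disjoint sets $\mathcal V^0,\mathcal V^1\subset\mathcal Q_D$, each with $J=\lceil e^{D/32}\rceil$ points, whose union is $1$-separated and which satisfy*

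$$\mathrm{TV}(\bar P^N_{\mathcal V^i},\bar P^N_{\mathcal Q_D})\le1/4\qquad\text{for }i=0,1\text{ and all }N\le c_*D/\rho^2.$$

*Here $c_*>0$ depends only on $U$ and $\sigma$.*

*Proof.* Draw the $2J$ points independently and uniformly. By Hoeffding's inequality, a given pair has inner product greater than $1/2$ with probability at most $e^{-D/8}$. Separation therefore fails with probability at most $2J^2e^{-D/8}\to0$.

By (A.1), $E_0\Lambda_v^2\le e^{CN\rho^2}$. Take $c_*=1/(64C)$ and $N=\lfloor c_*D/\rho^2\rfloor$. The expected squared $L^2(P^N_0)$ distance between the two mixture densities is at most $J^{-1}\max_vE_0\Lambda_v^2\le e^{-D/64}$. By Markov's inequality, suitable sets exist for this $N$. Discarding observations proves the claim for smaller $N$. ∎

*Proof of Theorem 4.3.* Put $a=(\alpha+\kappa)\vee q\alpha$ and $b=\alpha/\eta\ge\alpha+\kappa$. Then $s_1=a\wedge b$. Moreover, $a>b$ if and only if $q\eta>1$, and in that case $a=q\alpha$.

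**Step 1: a linear map.** Choose orthonormal wavelets $\psi_{k,l}$, for $k\ge k_0$ and $0\le l\le D_k\asymp2^{kd}$, such that $\|\psi_{k,l}\|_{L^1}\lesssim2^{-kd/2}$ and

$$\sum2^{2kt}\langle\theta,\psi_{k,l}\rangle^2\lesssim\|\theta\|_{H^t}^2,\qquad\Big\|\sum c_{k,l}\psi_{k,l}\Big\|_{H^t}^2\lesssim\sum2^{2kt}c_{k,l}^2\tag{A.2}$$

for $0\le t\le\alpha\vee\kappa$. Sufficiently regular Daubechies wavelets supported in $\mathcal Z$ have these properties. On a cube, we may take a complete boundary-corrected basis [GN16, Chapter 4].

Let $\mathcal H$ consist of the series $\theta=\sum\theta_{k,l}\psi_{k,l}$ with $\|\theta\|_{\mathcal H}^2=\sum2^{2k\alpha}\theta_{k,l}^2<\infty$. Write $\theta_{[k]}=(\theta_{k,l})_{l=1}^{D_k}$, omitting $l=0$. By duality, (A.2) gives

$$\sum2^{-2k\kappa}\theta_{k,l}^2\lesssim\|\theta\|_{(H^\kappa)^*}^2.\tag{A.3}$$

Below, $e_{k,l}$ and $e'_{k,v}$ denote distinct Rademacher functions on $(0,1)$. Define

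$$A\theta=\sum2^{-k(b-\alpha)}\theta_{k,l}e_{k,l}.$$

By (A.3), the Cauchy–Schwarz inequality with $b>d/2$, and Hölder's inequality, respectively,

$$\|A\theta\|_\lambda\lesssim\|\theta\|_{(H^\kappa)^*},\qquad\|A\theta\|_\infty\lesssim\|\theta\|_{\mathcal H},\qquad\|\theta\|\le\|A\theta\|_\lambda^\eta\|\theta\|_{\mathcal H}^{1-\eta}.\tag{A.4}$$

**Step 2: a nonlinear perturbation.** Put $\tau_k=\frac M22^{-k\alpha}$, $\rho_k=\frac M22^{-kb}$ and $j=j(k)=\lceil ka/b\rceil$. For unit vectors $v\in\mathbb R^{D_k}$, define the following elements of $S$:

$$h_{k,v}=\tau_k\sum_{l=1}^{D_k}v_l\psi_{k,l},\qquad p_k=\tau_j\psi_{j,0},\qquad\theta_{k,v}=h_{k,v}+p_k.$$

We use only levels $k\ge k_1$, with $k_1$ large. Let $\mathcal V_k^0,\mathcal V_k^1$ be given by Lemma A.2 for the functions $Ah_{k,v}$, which have norm $\rho_k$. For $v\in\mathcal V_k^1$, put

$$w_{k,v}=\begin{cases}2^{-ka}e'_{k,v}-A\theta_{k,v},&a\le b,\\ -Ap_k,&a>b.\end{cases}$$

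In both cases, $\|w_{k,v}\|_\lambda\lesssim2^{-ka}$ and $\|w_{k,v}\|_\infty\lesssim1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/9,\infty)$. Put $\chi_v(x)=\chi(|x-v|^2)$, and define

$$\Phi_k(x)=\sum_{v\in\mathcal V_k^1}\chi_v(x)w_{k,v},\qquad G(\theta)=A\theta+\sum_{k\ge k_1}\Phi_k(\theta_{[k]}/\tau_k).$$

**Step 3: verification of Assumption 4.1.** At each level, the bumps have disjoint supports. Hence the first two derivatives of $\Phi_k:\mathbb R^{D_k}\to L^2_\lambda$ have operator norms $\lesssim2^{-ka}$, with constants independent of $k$.

The map $\Phi_k$ vanishes on $\{|x|<2/3\}$. If $\|\theta\|_{\mathcal H}\le R$, then $|\theta_{[k]}|\ge2\tau_k/3$ for at most $9R^2/M^2$ levels. It therefore suffices to estimate one level at a time. In particular, $\|G(\theta)\|_\infty$ is bounded on balls.

Write $x=\theta_{[k]}/\tau_k$ and $x'=\theta'_{[k]}/\tau_k$. By (A.3),

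$$\|\Phi_k(x)-\Phi_k(x')\|_\lambda\lesssim2^{-ka}|x-x'|\lesssim2^{k(\alpha+\kappa-a)}\|\theta-\theta'\|_{(H^\kappa)^*}.$$

Since $a\ge\alpha+\kappa$, this and (A.4) prove (G1). The first-order Taylor remainder of $\Phi_k$ is

$$\lesssim2^{-ka}\min\{|x-x'|,|x-x'|^2\}\le2^{-ka}|x-x'|^q\lesssim2^{k(q\alpha-a)}\|\theta-\theta'\|^q.$$

Since $a\ge q\alpha$, this proves (G3), with $A_\theta$ obtained by termwise differentiation.

For (G2), we claim that $\|\Phi_k(x)-\Phi_k(x')\|_\lambda\lesssim d_G(\theta,\theta')$.

- If $a>b$, then the coefficients of $G(\theta)-G(\theta')$ along $(e_{k,l})_{l\ge1}$ form the vector $\rho_k(x-x')$. The claim follows from $2^{-ka}\lesssim\rho_k$.
- If $a\le b$, then the coefficient along $e'_{k,v}$ is $2^{-ka}(\chi_v(x)-\chi_v(x'))$. At most two of these are nonzero at level $k$, so the claim follows from the bound on $\|w_{k,v}\|_\lambda$.

Consequently $\|A(\theta-\theta')\|_\lambda\lesssim d_G(\theta,\theta')$, and (A.4) gives (G2).

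**Step 4: the hypotheses.** Define

$$H_0^*=\{0\}\cup\{h_{k,v}:k\ge k_1,\ v\in\mathcal V_k^0\}.$$

We have $G(0)=0$. For $v\in\mathcal V_k^0\cup\mathcal E_{D_k}$, all bumps vanish at $v$, so $G(h_{k,v})=Ah_{k,v}$. For $v\in\mathcal V_k^1$,

$$G(\theta_{k,v})=\begin{cases}2^{-ka}e'_{k,v},&a\le b,\\ Ah_{k,v},&a>b.\end{cases}$$

The difference between this $\theta_{k,v}$ and any element of $H_0^*$ has a $k$th block of length at least $\tau_k$, and its $(j,0)$ coefficient is $\tau_j$. By (A.2) and the $L^1$ bound on the wavelets,

$$\operatorname{dist}_{H^t}(\theta_{k,v},H_0^*)\gtrsim(\tau_k\vee\tau_j)^{1-t/\alpha},\qquad\operatorname{dist}_{L^\infty}(\theta_{k,v},H_0^*)\gtrsim\tau_j^{1-d/(2\alpha)}.\tag{A.5}$$

Here $\tau_k\asymp\rho_k^\eta$ and $\tau_j\asymp2^{-ka\eta}$.

In each use of Lemma A.1 below, the functions are uniformly bounded Rademacher sums of norm $\rho\lesssim\delta_N(\alpha)$. Their fourth moments are at most $3\rho^4=o(1/N)$, because $\alpha>d/2$.

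**Step 5: the case $a\le b$.** Choose the least $k\ge k_1$ with $N2^{-2ka}\le\sigma^2D_k/64$. Then $2^{-ka}\asymp\delta_N(a)$. The alternatives $\theta_{k,v}$, $v\in\mathcal V_k^1$, have orthogonal images, and $\log|\mathcal V_k^1|\ge D_k/32$. By Lemma A.1(b), their mixture is within $1/4$ of $P_0^N$. Since both null hypotheses contain $0$ and $s_0=s_1=a$, (A.5) proves both claims.

**Step 6: the case $a>b$.** Now the distances in (A.5) are at least of order

$$\rho_k^{\eta(1-t/\alpha)}\quad\text{and}\quad(\rho_k^{q\eta})^{\eta(1-d/(2\alpha))}.$$

For $H_0^*$, choose the least $k\ge k_1$ with $N\rho_k^2\le c_*D_k$. Then $\rho_k\asymp\delta_N(b)=\delta_N(s_1)$. By Lemma A.2, the mixtures over $\{h_{k,v}:v\in\mathcal V_k^0\}$ and $\{\theta_{k,v}:v\in\mathcal V_k^1\}$ are within $1/2$ of each other.

For $\{0\}$, choose the least $k\ge k_1$ with $N\rho_k^2\le\frac12\sigma^2\sqrt{D_k}$. Then $\rho_k\asymp\delta_N(2b)=\delta_N(s_0)$. For large $N$, Lemmas A.2 and A.1(a) show that the mixture over $\{\theta_{k,v}:v\in\mathcal V_k^1\}$ is within $1/2$ of $P_0^N$.

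It remains to obtain the logarithmic term in the supremum norm rate. Choose the least $k\ge k_1$ with $N\rho_k^2\le\frac12\sigma^2\log D_k$, so that $\rho_k\asymp\sqrt{\log N/N}$. By Lemma A.1(b), the mixture over $\{h_{k,v}:v\in\mathcal E_{D_k}\}$ is within $1/4$ of $P_0^N$. Each of these functions differs from every element of $H_0^*$ by at least $\tau_k/2$ in one coefficient of level $k$. Its supremum distance from $H_0^*$ is therefore $\gtrsim\rho_k^{\eta(1-d/(2\alpha))}$. For each $N$, take the larger of the two supremum norm lower bounds. ∎

### A.2 Proof for an unknown distribution of the observation points

*Proof of Proposition 4.8.* We use the following sampling inequality [ALT07]. If $u$ is sufficiently small and $\Xi\subset\mathcal X$ is a finite $u$-net of $\mathcal X$, then

$$\|f\|_{L^2}^2\lesssim u^{2\nu}\|f\|_{H^\nu}^2+u^{d_x}\sum_{x\in\Xi}|f(x)|^2,\qquad f\in H^\nu.$$

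Take $u=N^{-1/(2\nu)}$ and a maximal $u/2$-separated subset of $\mathcal X$. The open balls of radius $u/4$ about its points are disjoint and have probability $\gtrsim u^{d_x}$. By Chernoff's bound, all of them contain $\gtrsim Nu^{d_x}$ observation points, except with probability $\exp(-cN^{1-d_x/(2\nu)})$ for large $N$.

On this event, the design contains $\gtrsim Nu^{d_x}$ disjoint $u$-nets. Averaging over them gives

$$\|f\|_{L^2}^2\lesssim N^{-1}\Big(\|f\|_{H^\nu}^2+\sum_i|f(X_i)|^2\Big),\qquad f\in H^\nu.\tag{A.6}$$

Condition on such a design, and let $f\in G(S)$ be the regression function. Let $\hat f$ minimise $\sum_i|Y_i-\varphi(X_i)|^2+\|\varphi\|_{H^\nu}^2$ over $\varphi\in H^\nu$.

Write $\mathcal T\varphi=((\varphi(X_i))_i,\varphi)\in V^N\oplus H^\nu$. Then $\mathcal T(\hat f-f)$ is the orthogonal projection of $((\varepsilon_i)_i,-f)$ onto the range of $\mathcal T$. By (A.6),

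$$\hat f=f+\beta_f+\xi,\qquad\|\beta_f\|_{L^2}\lesssim N^{-1/2},$$

where $\beta_f$ is deterministic and $\xi$ is centred Gaussian in $L^2$. The covariance of $\xi$ is known and has operator norm $\lesssim1/N$.

Now use the inner product of the uniform distribution. In Lemma 3.1, take the statistic $\langle\hat f-\bar f,\phi\rangle$. If $N\rho^2$ exceeds a constant, then its mean has the correct sign and modulus at least $\|\phi\|^2/4$. Its variance is $\lesssim\|\phi\|^2/N$, so the Gaussian tail bound gives the conclusion of the lemma.

In Lemma 3.3, take $T=\|P_F(\hat f-f_0)\|^2-E\|P_F\xi\|^2$. Its squared bias and its variance are both $\lesssim m^2/N+D/N^2$.

The proof of Theorem 4.2 uses the data only through these two lemmas, on at most three subsamples, and always with $N\rho^2\to\infty$. It therefore applies conditionally on the design. ∎

### A.3 Proof of the lower bounds in Corollary 5.1

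Let $\theta_0\in H_0$ be an interior point of $S$. At level $k$, choose $D_k\asymp2^{kd}$ interior wavelets with disjoint supports, multiplied by a fixed unit vector of $W$. Define $h_{k,v}$ as in Appendix A.1, now with $\tau_k=m_02^{-k\alpha}$. Choose $m_0>0$ so small that $\theta_0+h_{k,v}\in S$ for all unit vectors $v$.

The linear maps $\theta\mapsto2^{k\alpha}\theta_{[k]}$ are uniformly bounded on $H^\alpha$ and tend to zero pointwise. By compactness, they tend to zero uniformly on $H_0$. For large $k$, the distance from $\theta_0+h_{k,v}$ to $H_0$ is therefore

$$\gtrsim\tau_k^{1-t/\alpha}\ \text{ in }H^t\text{ for }v\in\mathcal Q_{D_k},\qquad\gtrsim\tau_k^{1-d/(2\alpha)}\ \text{ in }L^\infty\text{ for }v\in\mathcal E_{D_k}.$$

The functions $f_l=\tau_kg'(\theta_0)\psi_{k,l}$ have disjoint supports, so they are orthogonal, and their norms are at most $\rho=C\tau_k$. Choose the least $k$ permitted by case (a) or case (b) of Lemma A.1. This gives $\tau_k\asymp\delta_N(2\alpha)$ or $\tau_k\asymp\sqrt{\log N/N}$, respectively.

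In both cases $\tau_k=o(\delta_N(\alpha))$, and hence $N\tau_k^{2q}\to0$. By (F1), $\|f_v\|_\infty\lesssim\tau_k^{q-1}$ and $\int|f_v|^4d\lambda\lesssim\tau_k^{2q}$, so Lemma A.1 applies.

Finally, subtract the known function $G(\theta_0)$ from the observations. By (2.1),

$$\|G(\theta_0+h_{k,v})-G(\theta_0)-f_v\|_\lambda\lesssim\tau_k^q.$$

The Kullback–Leibler divergence between each nonlinear alternative and its linearisation is thus $O(N\tau_k^{2q})=o(1)$, uniformly in $v$. By Pinsker's inequality, the mixture of the nonlinear alternatives is within $1/4+o(1)$ of $P^N_{\theta_0}$ in total variation. This proves both lower bounds. ∎
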